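# The Price of Unknown Breakpoints: Tight Communication Bounds for Learning Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits a sample-optimal blackboard protocol needs to learn a $k$-histogram on $[n]$ to $\ell_1$-error $\varepsilon$ when each server holds $s$ samples. For $5\le k\le n$, every $s\ge1$, and $\varepsilon$ below an absolute constant, the answer is

$$\Theta\left(k\log\frac{n}{k\varepsilon}+\frac{k}{\varepsilon^2}\log\Big(1+\frac ks\Big)\log\Big(2+\min\Big\{\frac sk,\frac{k}{s\varepsilon^2},\frac nk\Big\}\Big)\right).$$

This closes the gaps in the $\ell_1$ histogram bounds of Diakonikolas et al. (NeurIPS 2017), for inputs that are histograms or sufficiently close to one.

1. The lower bound shows that unknown breakpoints can *multiply* the communication by as much as $\log(1/\varepsilon)$, even with unlimited interaction. It holds for any number of servers when $s/k$ and $k/(s\varepsilon^2)$ are both at least $\log^3k$.

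2. The matching protocol prunes a dyadic tree while the sample size doubles. It tolerates misspecification up to a small constant times $\varepsilon$. It uses public randomness and is not computationally efficient.

## 1 Introduction

### 1.1 Background and Motivation

A $k$-histogram is a distribution on $[n]$ that is constant on each part of some partition into at most $k$ intervals. We ask what it costs not to know the partition.

**Density Estimation.** On one machine it costs at most a constant factor. Learning to $\ell_1$-error $\varepsilon$ takes $\Theta(k/\varepsilon^2)$ samples whether or not the partition is given [3].

**Distributed Computation.** Diakonikolas, Grigorescu, Li, Natarajan, Onak and Schmidt [9] studied this problem for servers, or *players*, that hold $s$ samples each and write on a shared blackboard. For $s=1$ they bounded the total number of bits by

$$O\Big(\frac k\varepsilon\log n+\frac{k}{\varepsilon^3}\log\frac k\varepsilon\Big)\qquad\text{and}\qquad\Omega\Big(k\log\frac nk+\frac k{\varepsilon^2}\log k\Big).$$

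For $s=\Theta(k/\varepsilon^2)$ their bounds are $O(\frac k\varepsilon\log n)$ and $\Omega(k\log\frac n{k\varepsilon})$.

**This Work: The Whole Tradeoff.** Both lower bounds add two costs: writing down the partition, and learning $k$ masses on a known partition. It is natural to guess that this sum is the answer for all $s$. We prove that the guess is right at both ends of the range and wrong in between.

### 1.2 Our Contributions

Throughout, set

$$m=\frac{k}{s\varepsilon^2},\qquad L=\log\Big(2+\min\Big\{\frac sk,\,m,\,\frac nk\Big\}\Big),$$

$$D=k\log\frac n{k\varepsilon},\qquad W=\frac k{\varepsilon^2}\log\Big(1+\frac ks\Big)\,L .$$

A protocol is *sample-optimal* if it has $O(\lceil m\rceil)$ players. We always have $W=O(mkL)$, and $W=\Theta(mkL)$ when $s\ge k$.

**Theorem 1.** *There is an absolute $\varepsilon_0>0$ such that the following holds for $5\le k\le n$, $s\ge1$ and $\varepsilon\le\varepsilon_0$. Suppose a blackboard protocol learns every $k$-histogram on $[n]$ to $\ell_1$-error $\varepsilon$ with probability $9/10$.*

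1. *If it has at most $C_0\lceil m\rceil$ players, then its expected communication on some $k$-histogram is $\Omega(D+W)$. The constant depends only on $C_0$.*
2. *If $\min\{s/k,m\}\ge\log^3k$, the same bound holds with an absolute constant for any number of players.*

**Theorem 2.** *There is an absolute $c>0$ such that for $1\le k\le n$, $s\ge1$ and $\varepsilon\le1/2$, some public-coin blackboard protocol with $O(\lceil m\rceil)$ players and worst-case communication $O(D+W)$ has the following guarantee. For every distribution within $\ell_1$-distance $c\varepsilon$ of a $k$-histogram, its output has $\ell_1$-error at most $\varepsilon$ with probability $9/10$.*

Learning on a known partition is the case $n=k$. Table 1 compares the two problems.

Table 1: The order of $W$. The cost of sample-optimal learning is $\Theta(D+W)$.

| Regime | Known partition | Unknown partition, $n\ge k/\varepsilon$ |
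|:---:|:---:|:---:|
| $1\le s\le k$ | $\frac k{\varepsilon^2}\log\frac{2k}s$ | $\frac k{\varepsilon^2}\log\frac{2k}s$ |
| $k\le s\le k/\varepsilon$ | $\frac{k^2}{s\varepsilon^2}$ | $\frac{k^2}{s\varepsilon^2}\log\frac{2s}k$ |
| $k/\varepsilon\le s\le k/\varepsilon^2$ | $\frac{k^2}{s\varepsilon^2}$ | $\frac{k^2}{s\varepsilon^2}\log\frac{2k}{s\varepsilon^2}$ |

For example, take $k=5$ and $n=s=\lceil5/\varepsilon\rceil$. The partition fits in $O(\log\frac1\varepsilon)$ bits, and once it is known, $O(1/\varepsilon)$ bits finish the job. Without it, $\Theta(\frac1\varepsilon\log\frac1\varepsilon)$ bits are needed, however many players there are.

At $s=1$, Theorem 2 gives $O(k\log\frac nk+\frac k{\varepsilon^2}\log k)$ bits for $k\ge2$. This removes a polynomial factor in $1/\varepsilon$ from the upper bound of [9]. The protocols of [9] keep two advantages: they run in near-linear time, and they need no promise on the misspecification.

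### 1.3 Comparison to Related Work

For unstructured distributions with a bit budget per player, see Barnes, Han and Özgür [4] for $s=1$, and Acharya et al. [1] and Yuan, Guo and Huang [15] for general $s$. The rates in the known-partition column are essentially those suggested by these works and [9]. We prove them in our model for completeness. Our contribution is the factor $L$ and a protocol that attains it.

Densities in smoothness classes are treated in [2, 16], generally up to logarithmic factors. Cai and Wei [6] find the cost of adapting to unknown smoothness for non-interactive protocols in Gaussian noise. These results do not determine the cost for histograms.

The closest lower bounds are Shamir's hide-and-seek problem [14] and the sparse mean estimation bound of Braverman et al. [5]. We follow [5] in switching one player at a time with Jayram's inequality [12] and in measuring information under a null distribution. Their alternatives perturb independent coordinates. Ours perturb nested intervals, and we show that the costs of different scales add.

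The protocol borrows from wavelet thresholding [10], successive elimination [11], prefix-tree localization [7], systematic sampling [13] and mixture codes [8].

## 2 Preliminaries

**Notation.** Logarithms are base two, except that information is measured in nats. We write $a\lesssim b$ for $a=O(b)$. For $f:[n]\to\mathbb R$, let $f(I)=\sum_{x\in I}f(x)$. A *breakpoint* of $f$ is a pair $\{x,x+1\}$ with $f(x)\ne f(x+1)$. An interval contains a breakpoint if it contains both of its points.

**Dyadic Trees.** Let $n$ be a power of two. A *node* is a dyadic interval with at least two points. A *tree* is a set of nodes closed under passing to larger dyadic intervals. Its *tips* are its minimal nodes. Its *cells* are the maximal dyadic intervals that do not belong to it. The $|T|+1$ cells of a tree $T$ partition $[n]$.

For a node $I$, let $c_I(f)$ be the sum of $f$ over the left half minus the sum over the right half. Let $\psi_I$ equal $1/|I|$ on the left half, $-1/|I|$ on the right half, and $0$ elsewhere. Let $F_T$ average a function over each cell of $T$. This operator contracts $\ell_1$, and

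$$F_Tf=\frac{f([n])}{n}+\sum_{I\in T}c_I(f)\psi_I .$$

**Lemma 1.** *If $T$ has $b$ tips and $f$ has at most $2k$ breakpoints, then the cells split into $O(b+k)$ groups such that, within each group, the sorted values $|f(I)|$ drop by at least half at each step.*

*Proof.* Cut $[n]$ at the breakpoints and at the midpoints of the tips. Each cell containing a breakpoint forms its own group. Every other cell lies in one segment. Its parent, if it has one, contains a tip and so does not lie in that segment. The cell is therefore a maximal dyadic subinterval of the segment. There are at most two of these of each length, and $f$ is constant on the segment, so two groups per segment suffice. ∎

For a $k$-histogram $g$ and $\kappa=b+k$, summing geometric series and using concavity gives

$$\sum_{\text{cells }I}g(I)^\gamma\lesssim\kappa^{1-\gamma}\qquad\text{for }\gamma\in\{\tfrac14,\tfrac12\}.\tag{1}$$

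**Protocols.** We use the model of [9]. Messages are prefix-free, and the board and public coins determine who speaks next. The transcript $\Pi$ includes the coins, which are free. A referee with no samples computes the output from $\Pi$. For independent inputs $X_i$,

$$\sum_i\mathrm I(X_i;\Pi)\le\mathbb E[\text{number of bits sent}].\tag{2}$$

**Standard Tools.** Let $H^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It satisfies $H^2\ge\frac12\mathrm{TV}^2$.

**Fact 1** ([3]). *From $s$ samples of any $P$ one can compute, with probability $0.99$, a function at $\ell_1$-distance $O(\mathrm{OPT}+\sqrt{k/s})$ from $P$. Here $\mathrm{OPT}$ is the distance from $P$ to the $k$-histograms.*

**Fact 2** ([12]; see [5, Lemma 2]). *Let $\Pi_P$ and $\Pi_Q$ be the transcript laws when all players sample from $P$ and from $Q$. Let $\Pi_i$ be the law when player $i$ samples from $Q$ and the others from $P$. Then $H^2(\Pi_P,\Pi_Q)\lesssim\sum_iH^2(\Pi_P,\Pi_i)$.*

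**Fact 3** (Donsker–Varadhan). *$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$. In particular, if $f$ is subgaussian under $P$ with variance proxy $v$, then $(\mathbb E_Qf-\mathbb E_Pf)^2\le2v\,\mathrm{KL}(Q\|P)$.*

## 3 Our Techniques

### 3.1 Overview of Algorithmic Ideas

We look for coefficients $c_I(P)$ larger than $\tau=\varepsilon/k$. A node of mass $1/K$ can be judged from $t=1/(\tau^2K)$ samples, so light nodes can be judged first. We start with a fine tree, double $t$ in each round, and discard nodes that look both light and balanced.

When $K<s\le t$, each of $t/s$ players sends about $K$ bits. Every such round costs about $mk$, and about $L$ of these rounds matter.

Two devices prevent further logarithmic losses. Players round their counts around a public forecast, which makes the noise at a fixed node summable over the rounds. All messages are also encoded with one mixture code, so the description of the histogram is paid for only once.

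### 3.2 Proof Ideas for the Lower Bounds

We hide a bump $\psi_I$ in each of $\Theta(k)$ blocks, at a random scale and position. A bump at depth $j$ is $2^j$ times cheaper to test than one at depth zero, but it has $2^j$ possible positions. Each depth therefore costs about $mk$ bits.

A sample can be generated by successive left-or-right choices, and a bump biases the choices at exactly one node. By the chain rule, information about one node cannot also be charged to another. The costs of the $\Theta(L)$ usable depths thus add.

## 4 The Upper Bound

Padding the domain adds one piece, and changing the parameters by constant factors changes $D+W$ by a constant factor. Players may also discard samples. We can therefore assume that $n,k,s,1/\varepsilon$ are powers of two and that $m\ge1$. It suffices to achieve error $O(\varepsilon)$ when $P$ is $\varepsilon$-close to a $k$-histogram.

Choosing $k-1$ cuts and discretizing the $k$ masses gives an $\varepsilon$-net $\mathcal G$ of the $k$-histograms with $\log|\mathcal G|\lesssim D$. For the analysis, fix $g\in\mathcal G$ with $\|P-g\|_1\le2\varepsilon$. Set

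$$\tau=\frac\varepsilon k,\quad\ell=\log\frac{2n}k,\quad R=\log\frac1\varepsilon,\quad t_i=\frac{2^i}\tau,\quad K_i=\frac1{\tau^2t_i}\qquad(0\le i\le R).$$

Then $k\ell\lesssim D$ and $k=K_R\le K_i\le1/\tau\le t_i$.

### 4.1 The Protocol

Round $i$ uses $t_i$ fresh samples. It produces a set $A_i$ of nodes, and $T_i$ denotes the smallest tree containing $A_i$.

The set $A_0$ consists of the nodes containing at least two samples of round $0$. Round $i\ge1$ produces an estimate $Q_i$ of the masses of the cells of $T_{i-1}$ and sets

$$A_i=\{I\in A_{i-1}:\ Q_i(I)>\Gamma/K_i\ \text{ or }\ |c_I(Q_i)|>\Gamma\tau\},$$

where $\Gamma$ is a large absolute constant. Write $N$ for a player's vector of counts on the current cells. There are three kinds of rounds.

**Silent Rounds.** If $s>1/\tau$, one player runs all rounds with $t_i\le s/2$ on her own samples, using empirical measures as the $Q_i$. She posts only the last $T_i$ and $A_i$.

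In this case a second player applies Fact 1 and posts the member $h$ of $\mathcal G$ nearest to the result. Since $\varepsilon\le\sqrt{k/s}$, with probability $0.99$ we have $\|h-g\|_1\lesssim\sqrt{k/s}$. We condition on such an $h$ throughout.

Every non-silent round has $M_i=t_i/s\ge1$ fresh players. Note that $M_iK_i=mk$.

**Sparse Rounds.** These are the non-silent rounds with $K_i\ge s$. They occur only if $s\le1/\tau$. For $i\ge1$, each player posts $N$, and $Q_i$ is the empirical measure. Round $0$ is implemented in Section 4.4.

**Dense Rounds.** These are the remaining rounds. For a vector $x$ on the cells, ordered from left to right, define $z=\mathrm{round}(x,\Delta)$ by

$$z_1+\dots+z_j=\big\lfloor(x_1+\dots+x_j)/\Delta+U\big\rfloor,$$

where $U\in[0,1)$ is a fresh uniform public number. If an interval $I$ is a union of cells, then $z(I)$ is the floor or ceiling of $x(I)/\Delta$ and has mean $x(I)/\Delta$. Hence

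$$\mathbb E|z(I)|=\frac{|x(I)|}\Delta,\qquad\operatorname{Var}z(I)\le\min\Big\{1,\frac{|x(I)|}\Delta\Big\}.\tag{3}$$

A dense round starts with an additional fresh player, the *scout*, who supplies a forecast $\rho$.

- If $s\le1/\tau$, she posts $N$, and $\rho=N/s$.
- If $s>1/\tau$, she posts $z=\mathrm{round}(N-sh,\tau s)$, and $\rho=h+\tau z$.

Each of the $M_i$ players then posts the *ordinary message* $z=\mathrm{round}(N-s\rho,\Delta)$, where $\Delta=\sqrt{s/K_i}$. We set $Q_i=\rho+(\Delta/t_i)\sum z$, summing over the ordinary messages.

**Output.** Let $T=T_{R-1}$, and let $d$ be the bound on the number of groups in Lemma 1 for this tree. Let $\|f\|_{(d)}$ be the sum of the $d$ largest values $|f(I)|$ over the cells. The referee chooses $\hat g\in\mathcal G$ minimizing $\|\hat g-Q_R\|_{(d)}$ and outputs $F_T\hat g$.

The protocol has $O(m)$ players, because $\sum_iM_i\le2m$.

### 4.2 Noise and Tree Size

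In the next lemma we condition on everything before a round $i\ge1$ and drop the index. Let $\tilde P$ be the empirical measure of the round's $t$ samples, and put $\xi=Q-\tilde P$. This vanishes unless the round is dense. Let $\sigma=1$ if $s>1/\tau$, and $\sigma=m^{-1/2}$ otherwise.

**Lemma 2.** *Let $z$ be an ordinary message of a dense round.*

*(a) If an interval $I$ is a union of cells, then $\mathbb E\,\xi(I)^2\le\tau^2\min\{1,\mathbb E|z(I)|\}$ and $\mathbb E|z(I)|\le2\sqrt{KP(I)}+M^{-1/2}$.*

*(b) For cells $I$ we have $\mathbb E|z(I)|\lesssim\sqrt{Kg(I)}+b_I$, where $b_I\ge0$ and $\sum_Ib_I\lesssim\sigma\sqrt{kK}$. If $s>1/\tau$, the scout's message satisfies $\sqrt M$ times this bound.*

*Proof.* (a) Given the samples and $\rho$, the rounding errors are independent and centered. The first claim follows from (3) and $M\Delta^2/t^2=\tau^2$.

The forecast $\rho(I)$ is within $\tau$ of the scout's empirical mass, so $\mathbb E|N(I)-s\rho(I)|\le2\sqrt{sP(I)}+s\tau$. Divide by $\Delta=\tau s\sqrt M$.

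(b) Coupling two binomials gives

$$\mathbb E|N(I)-sg(I)|\le\sqrt{sg(I)}+s|P(I)-g(I)|.$$

If $s\le1/\tau$, the same holds with $s\rho$ in place of $N$. If $s>1/\tau$, then by (3) it holds for $s\rho$ up to a constant factor once we add $s|h(I)-g(I)|$.

Divide by $\Delta$. The terms other than $\sqrt{Kg(I)}$ sum to $O(\varepsilon\sqrt{sK})$ in the first case and $O(\sqrt{kK})$ in the second, as claimed. For the scout, apply the same estimate to $N-sh$ with step $\Delta/\sqrt M$. ∎

Put $\omega_i=M_i^{-1/2}$ in dense rounds and $\omega_i=0$ otherwise, so that $\sum_i\omega_i\lesssim1$. For $I\in A_{i-1}$, let $y_i=K_iP(I)$. The sampling variance is at most $P(I)/t_i=\tau^2y_i$. By Lemma 2(a), both $Q_i(I)$ and $c_I(Q_i)$ therefore have conditional mean squared error

$$\lesssim\tau^2\big(y_i+\min\{1,\sqrt{y_i}+\omega_i\}\big).\tag{4}$$

**Lemma 3.** *In expectation, $T_i$ has $O(K_i)$ tips and $O(K_i+k\ell)$ nodes.*

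*Proof.* For the analysis, independently mark each round-$0$ sample $x$ with probability $(1-g(x)/P(x))_+$. The expected number of marks is at most $k$.

Call a node *special* if it contains a breakpoint of $g$, contains a marked sample, or has $|P-g|(I)\ge\tau$. The special nodes form a tree $\mathcal S$. Its tips are disjoint, so it has $O(k)$ tips in expectation. Its top $\log k$ levels hold fewer than $k$ nodes, and every other level holds at most one node per tip. Hence $\mathbb E|\mathcal S|\lesssim k\ell$.

Suppose that $g$ is constant on $I$ and $|P-g|(I)<\tau$. We claim that

$$\Pr[I\in A_i\setminus\mathcal S]\le(K_ig(I))^2.$$

For $i=0$, two unmarked samples must land in $I$, which gives the bound. For $i\ge1$ we may assume $K_ig(I)\le1$. Then $P(I)\le2/K_i$ and $|c_I(P)|\le\tau$. By (4) and Chebyshev's inequality, $I$ survives round $i$ with conditional probability at most $1/4$ if $\Gamma$ is large. Since $K_i=K_{i-1}/2$, the claim follows by induction.

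A node $J\in T_i\setminus\mathcal S$ contains a node of $A_i\setminus\mathcal S$. Summing over the subnodes of $J$ gives

$$\Pr[J\in T_i\setminus\mathcal S]\le\min\{1,2(K_ig(J))^2\}.$$

Now sum over all $J$ inside a maximal node $J^*$ on which $g$ is constant and positive. The level with $K_ig(J)=x$ contributes $K_ig(J^*)\min\{1/x,2x\}$, and $x$ halves from level to level. Summing over $J^*$ gives $\mathbb E|T_i\setminus\mathcal S|\lesssim K_i$.

Finally, the special tips of $T_i$ are disjoint, so they are no more numerous than the tips of $\mathcal S$. ∎

### 4.3 Accuracy

**Lemma 4.** *If $|c_I(P)|=\lambda\tau$ with $\lambda\ge2\Gamma$, then $\Pr[I\notin A_{R-1}]\lesssim\lambda^{-4/3}$.*

*Proof.* Since $t_0P(I)\ge\lambda$, round $0$ misses $I$ with probability at most $e^{-\lambda/8}$. Recall that $y_i$ halves in each round.

Consider the rounds with $y_i\le4\Gamma\lambda^{2/3}$. Removal requires an error of at least $\lambda\tau/2$ in the coefficient. By (4), this has probability $O((y_i+\sqrt{y_i}+\omega_i)/\lambda^2)$. These bounds sum to $O(\lambda^{-4/3})$.

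In the other rounds, removal requires $Q_i(I)\le P(I)/4$. Then either $\tilde P(I)\le P(I)/2$ or $|\xi(I)|\ge P(I)/4$. The first event has probability at most $e^{-t_iP(I)/8}\le e^{-y_i/8}$. The second has probability at most $16\tau^2/P(I)^2\le16y_i^{-2}$. These bounds also sum to $O(\lambda^{-4/3})$. ∎

**Lemma 5.** *For $T=T_{R-1}$ we have $\mathbb E\|g-F_Tg\|_1\lesssim\varepsilon$.*

*Proof.* Let $\mathcal T$ be the tree of nodes that contain a breakpoint of $g$. Then $g-F_Tg=(F_{\mathcal T}-F_{\mathcal T\cap T})g$. Replacing $g$ by $P$ on the right costs at most $4\varepsilon$. It remains to bound the norm of $\sum_{I\in\mathcal T\setminus T}c_I(P)\psi_I$.

Group the nodes of $\mathcal T$ by the set of breakpoints they contain. These sets form a laminar family, so there are fewer than $2k$ groups. Each group is a path $I_1\supset\dots\supset I_b$, and its nodes outside $T$ form a suffix $I_a\supset\dots\supset I_b$. Let $c^*$ be the largest $|c_I(P)|$ on the suffix, or $0$ if the suffix is empty. Let $\eta=|P-g|(I_1\setminus I_b)$. We claim that

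$$\Big\|\sum_{j=a}^bc_{I_j}(P)\psi_{I_j}\Big\|_1\lesssim c^*+\eta.\tag{5}$$

The term $j=b$ contributes at most $c^*$, so assume $a<b$ and consider the other terms. Their sum is a difference of two averaging operators applied to $P$. At a cost of $2\eta$, replace $P$ by the function $f$ that equals $P$ on $I_b$ and $g$ on $I_a\setminus I_b$. The coefficients of $f$ on the suffix are at most $c'=c^*+\eta$ in absolute value.

The function $f$ is constant on each side of $I_b$. Let $v_j$ be its value on $I_j\setminus I_{j+1}$, so the $v_j$ take at most two values. Put

$$e_j=f(I_j)-v_j|I_j|=f(I_{j+1})-v_j|I_{j+1}|=\pm c_{I_j}(f).$$

If $j$ is the first index with $v_j\ne v_a$, then $|v_j-v_a|\,|I_j|=|e_{j-1}-e_j|\le2c'$. Whether or not such an index exists,

$$\sum_{x\in I_a\setminus I_b}|f(x)-v_a|\le2c'.$$

Together with $|e_a|\le c'$, this gives $\big|f(I_b)-v_a|I_b|\big|\le3c'$. So after averaging over $I_b$, the function $f$ is within $\ell_1$-distance $5c'$ of the constant $v_a$ on $I_a$. It is thus within $6c'$ of its own mean on $I_a$. This last difference is exactly $\sum_{a\le j<b}c_{I_j}(f)\psi_{I_j}$, which proves (5).

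The set $I_1\setminus I_b$ is a union of cells of $\mathcal T$ whose parents lie on the path. These sets are disjoint for different paths, so the $\eta$'s sum to at most $2\varepsilon$.

If $c^*>\lambda\tau$, then the deepest node on the path with $|c_I(P)|>\lambda\tau$ is outside $T$. That node does not depend on the run of the protocol. Lemma 4 gives $\Pr[c^*>\lambda\tau]\lesssim\lambda^{-4/3}$, so $\mathbb Ec^*\lesssim\tau$. Summing over the paths gives $O(k\tau+\varepsilon)=O(\varepsilon)$. ∎

Let $\kappa$ be $k$ plus the number of tips of $T$. By Lemma 1 and the choice of $\hat g$,

$$\|F_T\hat g-F_Tg\|_1\le2\|\hat g-g\|_{(d)}\le4\|Q_R-g\|_{(d)}\le8\varepsilon+4\Big(d\sum_{\text{cells }I}(Q_R(I)-P(I))^2\Big)^{1/2}.$$

Condition on the earlier rounds. Sampling contributes $O(1/t_R)=O(\tau^2k)$ to the expectation of the sum. Rounding contributes $O(\tau^2\kappa)$, by Lemma 2 and (1). Since $d\lesssim\kappa$ and $\mathbb E\kappa\lesssim k$, the right side has expectation $O(\varepsilon)$. Lemma 5 now gives

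$$\mathbb E\|F_T\hat g-P\|_1\lesssim\varepsilon.\tag{6}$$

### 4.4 Communication

We will use the geometric sum

$$\sum_{i:\,K_i\ge s}t_i\log\Big(2+\frac{K_i}s\Big)\lesssim\frac k{\varepsilon^2}\log\Big(1+\frac ks\Big)\le W,\tag{7}$$

which is dominated by the term with $K_i=\max\{s,k\}$.

**Initialization.** If $s>1/\tau$, the last silent round has $K_i=2mk$. Posting $T_i$ and $A_i$ takes $O(|T_i|+1)$ bits, and posting $h$ takes $O(D)$ bits. The expected total is $O(mk+D)$.

If $s\le1/\tau$, the players of round $0$ speak in turn. The board records the tree of nodes that contain at least two of the samples processed so far. A non-singleton cell holds at most one such sample, and the board also records who owns it.

The next player posts her counts on the cells, using $O(s\log(2+|T_0|/s))$ bits. Each non-singleton cell that now holds at least two samples joins the tree. She and the earlier owner, if any, post their counts in its two halves, capped at $2$, and they continue recursively. This takes $O(1)$ bits per new node.

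By Lemma 3, Jensen's inequality and $K_0=t_0$, the expected total is $O(t_0\log(2+K_0/s)+k\ell)=O(W+D)$.

**A Code That Knows $g$.** Every other message is an integer vector $z$ on the cells of the current tree $T$. Choose parameters

$$(a_I,B)=\begin{cases}(sg(I),\ \varepsilon s)&\text{for exact counts},\\(\sqrt{Kg(I)},\ \sigma\sqrt{kK})&\text{for rounded messages}.\end{cases}$$

Given the earlier rounds, $\mathbb E|z(I)|\lesssim a_I+b_I$ with $\sum_Ib_I\lesssim B$. The only exception is a rounded scout message, which has an extra factor $\sqrt M$.

Put $\alpha_I=a_I+B/(|T|+1)$ and define a distribution on integer vectors by

$$p_g(z)=\prod_I\frac1{1+2\alpha_I}\Big(\frac{\alpha_I}{1+\alpha_I}\Big)^{|z(I)|}.$$

Let $\phi(a)=\log(1+2a)+a\log(1+1/a)$. Then $\phi(a)\lesssim\min\{\sqrt a,\ a\log(2+1/a)\}$, and

$$\mathbb E\log\frac1{p_g(z)}\lesssim\sum_I\phi(a_I)+B\log\Big(2+\frac{|T|+1}B\Big).\tag{8}$$

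A rounded scout message costs at most $\sqrt M$ times this bound. It is absorbed by the bound for the $M$ ordinary messages.

**Removing the Knowledge of $g$.** Define $p_{g'}$ in the same way for every $g'\in\mathcal G$. Let $w(g')$ be the product of the probabilities that $g'$ has assigned to the earlier messages. Encode the next message with the Shannon code for

$$\frac{\sum_{g'}w(g')p_{g'}(z)}{\sum_{g'}w(g')}.$$

Everyone can compute this code from the board. The ratios telescope, so the total length is at most

$$\log|\mathcal G|+\sum_{\text{messages}}\Big(1+\log\frac1{p_g(z)}\Big).$$

There are $O(m)=O(W)$ messages, so it remains to sum (8). In each round, let $\kappa$ be $k$ plus the current number of tips. Lemma 3 and $\kappa\le2n$ give $\mathbb E\kappa\lesssim\min\{K,n\}$ and $\mathbb E|T|\lesssim K+k\ell$. The bounds below are concave in $\kappa$ and $|T|$, so we may substitute these expectations.

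**Cost of the Sparse Rounds.** By Jensen's inequality and (1),

$$\sum_I\phi(sg(I))\lesssim s\sum_Ig(I)\log\Big(2+\frac1{\sqrt{sg(I)}}\Big)\lesssim s\log\Big(2+\frac\kappa s\Big).$$

Up to a constant factor, a round therefore costs

$$t\log\Big(2+\frac Ks\Big)+\varepsilon t\log\Big(2+\frac{K+k\ell}{\varepsilon s}\Big)\lesssim t\log\Big(2+\frac Ks\Big)+\varepsilon^2t\ell.$$

Here we used $\varepsilon\log(1+\ell)\lesssim1+\varepsilon^2\ell$. By (7) and $\sum_it_i\le2k/\varepsilon^2$, the total is $O(W+D)$.

**Cost of the Dense Rounds.** These rounds have $k\le K\le\min\{s,mk\}$, so $W=\Theta(mkL)$.

For an ordinary message, the first term of (8) is $O(K^{1/4}\kappa^{3/4})$ by (1). A round thus contributes $O(mk\min\{1,n/K\}^{3/4})$. Summing over powers of two $K$ in the stated range gives $O(mkL)$.

For the second term of (8), write $K=2^jk$. The ordinary messages contribute at most a constant times

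$$\sum_{j\ge0}mk\sigma\,2^{-j/2}\log\Big(2+\frac{2^{j/2}\ell}\sigma\Big)\lesssim mk\sigma\log\Big(2+\frac\ell\sigma\Big).$$

If $\sigma=m^{-1/2}$, this is $O(mk+k\ell)$. If $\sigma=1$, it is both $O(mk\log(2+n/k))$ and $O(mk\log(2+m)+k\ell)$. In that case $m<s/k$, so it is $O(mkL+D)$.

Finally, suppose $s\le1/\tau$, so that the scouts send exact counts. Their first terms are $O(\sqrt{sK})$ by (1), and these sum to $O(s)=O(mk)$. Their second terms are dominated by those of the ordinary messages, because $\varepsilon\sqrt{sK}\le\varepsilon s\le M\varepsilon\sqrt{sK}$.

The expected communication is therefore $O(D+W)$. Stop the protocol if it exceeds $100$ times this bound. Markov's inequality, applied to the cost and to (6), gives error $O(\varepsilon)$ with probability at least $0.97$, including the chance of a bad $h$. This proves Theorem 2. ∎

## 5 The Lower Bound

We may treat all coins as public. Put $q=\lfloor k/5\rfloor$.

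The bound $\Omega(D)$ is the packing bound of [9], which we recall. By a volume argument, the distributions on the first $k-1$ points contain a $3\varepsilon$-separated set of size $(1/\varepsilon)^{\Omega(k)}$. Alternatively, put one atom of mass $1/q$ in each of $q$ blocks of length $\lfloor n/q\rfloor$. The Gilbert–Varshamov bound gives $(n/k)^{\Omega(k)}$ such distributions at constant pairwise distance. Apply Fano's inequality to the larger family.

It remains to prove the bound $\Omega(W)$.

### 5.1 Hidden Bumps

Choose an integer $J\ge1$ with $q2^J\le n$ and $20\varepsilon2^{J-1}\le1$. Let $u$ be uniform on the first $q2^J$ points, which we divide into $q$ blocks of length $2^J$. The nodes inside a block have depths $0,\dots,J-1$.

A *configuration* $v$ selects at most one node in each block. It defines the distribution

$$P_v=u+\frac{20\varepsilon}q\sum_{I\in v}\psi_I,$$

which has at most $3q+2\le k$ pieces. For a node $I$ of depth $j$, put

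$$\nu(I)=\frac{2^{-j}}J,\qquad\theta_j=20\varepsilon2^j,\qquad\mu_j=\frac{s2^{-j}}q,\qquad w_j=\theta_j^2\mu_j=\Theta\Big(\frac{2^j}m\Big).$$

On each block, $\nu$ is a probability distribution. A player expects $\mu_j$ samples in $I$ if no other node of its block is selected. If $I$ is selected, each sample in $I$ goes left with probability $(1+\theta_j)/2$.

Let $I$ lie in a block where $v$ selects nothing. Let $H^2_{i,I}$ be the squared Hellinger distance between two transcript laws: all players sample from $P_v$, or player $i$ alone is switched to $P_{v+I}$. Sums over $I$ below range over these nodes.

**Lemma 6.** *Some configuration $v$ satisfies $\sum_i\sum_I\nu(I)H^2_{i,I}\gtrsim k$.*

*Proof.* Choose $v$ at random. Independently, each block is empty with probability $1/2$ and otherwise has a node drawn from $\nu$.

Call a block *wrong* if the output has $\ell_1$-error at least $10\varepsilon/q$ on it. An $\varepsilon$-accurate output has at most $q/10$ wrong blocks. So a uniformly random block is wrong with probability at most $1/5$.

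The distributions $P_v$ and $P_{v+I}$ differ by $20\varepsilon/q$ on the block of $I$. Every output is therefore wrong there for at least one of them. The two error probabilities sum to at least $1-\mathrm{TV}(\Pi_{P_v},\Pi_{P_{v+I}})$.

Average over the block, over $v$ conditioned on that block being empty, and over $I\sim\nu$. The average total variation distance is at least $3/5$, so the average of $H^2$ is at least $9/50$. Hence some $v$ has

$$\sum_I\nu(I)H^2(\Pi_{P_v},\Pi_{P_{v+I}})\ge\frac{9q}{100}.$$

Now apply Fact 2. ∎

Fix this $v$. All information quantities below are taken under $P_v$, and $\mathsf C$ denotes the expected communication under $P_v$.

### 5.2 Adding the Scales

**Lemma 7.** *Let $B$ be uniform on $\{\pm1\}^N$, and let $Y$ be the output of a channel on input $B$. Let $Y'$ be the output when the coordinates are instead independent with mean $\theta\in[0,1]$. For every positive $w\ge\theta^2N$,*

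$$H^2(Y,Y')\le2e^2w\,\mathrm I(B;Y)+2e^{-1/(8w)}.$$

*Proof.* The claim is trivial if $w>1/2$. Otherwise, let $G=\prod_r(1+\theta B_r)$ be the likelihood ratio, and put $G'=\min\{G,e\}$ and $\zeta=\mathbb E(G-G')$. Hoeffding's inequality under the biased law gives

$$\zeta\le\Pr\nolimits_\theta[G>e]\le\Pr\nolimits_\theta\Big[\theta\sum_rB_r>1\Big]\le e^{-1/(8w)}.$$

Changing one coordinate changes $G'$ by at most $2e\theta$. By the bounded differences inequality, $G'$ is subgaussian with variance proxy $e^2w$. Fact 3 gives $\operatorname{Var}\mathbb E[G'\mid Y]\le2e^2w\,\mathrm I(B;Y)$.

For $x\ge x'\ge0$ we have $\frac12(1-\sqrt x)^2\le(1-x')^2+(x-x')$. Take $x=\mathbb E[G\mid Y]$ and $x'=\mathbb E[G'\mid Y]$ and average. This gives $H^2(Y,Y')\le\operatorname{Var}\mathbb E[G'\mid Y]+\zeta^2+\zeta$. ∎

Let $S$ be the expected number of players who send at least one bit. It is at most $\mathsf C$ and at most the number of players.

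**Lemma 8.** *For every $\Lambda\ge4$,*

$$1\lesssim\frac{\Lambda\mathsf C}{mkJ}+S\max_{j<J}\Big(w_je^{-\Lambda\mu_j/2}+e^{-1/(8\Lambda w_j)}\Big).$$

*Proof.* Expose the input $X_i$ in stages. First reveal the block of each sample. Then visit the nodes of all blocks in a fixed order, with ancestors first. At node $I$, reveal the string $B_{i,I}$ of left-or-right choices of the samples in $I$. Let $Z_{i,I}$ be everything revealed before that step. The chain rule and (2) give

$$\sum_i\sum_I\mathrm I(B_{i,I};\Pi\mid Z_{i,I})\le\mathsf C.\tag{9}$$

Fix $i$ and a node $I$ of depth $j$ in an empty block. Switching player $i$ to $P_{v+I}$ does not change the law of $Z_{i,I}$. It also does not change the law of the later stages given $(Z_{i,I},B_{i,I})$. It only changes the coordinates of $B_{i,I}$ from mean $0$ to mean $\theta_j$.

The length $N$ of $B_{i,I}$ is determined by $Z_{i,I}$ and is binomial with mean $\mu_j$. By convexity of $H^2$, we may condition on $Z_{i,I}$. If $N\le\Lambda\mu_j$, apply Lemma 7 with $w=\Lambda w_j$. Otherwise, data processing bounds $H^2$ by $\theta_j^2N$. An exponential moment bound gives

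$$\mathbb E\big[N\mathbf 1\{N>\Lambda\mu_j\}\big]\le\mu_je^{1-\Lambda\mu_j+(e-1)\mu_j}\le e\mu_je^{-\Lambda\mu_j/2}.$$

Let $E_i$ be the event that player $i$ ever sends a bit. It is determined by the coins and the other inputs, so it is independent of $X_i$. It is also visible in the transcript, and outside $E_i$ the two transcript laws agree. We can therefore run the argument conditionally on $E_i$ and multiply by $\Pr[E_i]$. The result is

$$H^2_{i,I}\lesssim\Lambda w_j\,\mathrm I(B_{i,I};\Pi\mid Z_{i,I})+\Pr[E_i]\Big(w_je^{-\Lambda\mu_j/2}+e^{-1/(8\Lambda w_j)}\Big).$$

At every depth, $\nu(I)w_j=\Theta(1/(mJ))$. Multiply by $\nu(I)$, sum over $i$ and $I$, and use (9) and Lemma 6. ∎

### 5.3 Few Samples per Player

When $s\ll k$, a player must also pay to indicate which blocks contain her samples.

**Lemma 9.** *If $J=1$ and $\mu=s/q\le1/2$, then every player $i$ satisfies*

$$\sum_IH^2_{i,I}\lesssim\varepsilon^2\,\frac{s+\mathrm I(X_i;\Pi)}{\ln(1/\mu)}.$$

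*Proof.* The nodes are now the blocks, and the bias is $\theta=20\varepsilon$. Let $N_I$ be the player's count in block $I$, and let $p_I=\Pr[N_I\ge1\mid\Pi]$. Let $G_I$ be the likelihood ratio of her input under $P_{v+I}$ against $P_v$. Then $H^2_{i,I}\le\mathbb E(\mathbb E[G_I-1\mid\Pi])^2$.

The difference $G_I-1$ is zero when $N_I=0$ and has absolute value $\theta$ when $N_I=1$. Also,

$$\mathbb E\big[(G_I-1)^2\mathbf 1\{N_I\ge2\}\big]\le\sum_{r\ge2}\frac{\mu^r}{r!}\big((1+\theta^2)^r-1\big)\lesssim\theta^2\mu^2.$$

Hence $H^2_{i,I}\lesssim\varepsilon^2(\mathbb Ep_I^2+\mu^2)$.

Fix a transcript. Since $\sum_Ip_I\le s$, the blocks with $p_I\le\sqrt\mu$ contribute at most $s\sqrt\mu$ to $\sum_Ip_I^2$. There are at most $q\sqrt\mu$ other blocks, and their total mass is at most $\sqrt\mu$.

Let $N^*$ count her samples in these other blocks. They contribute at most $\mathbb E[N^*\mid\Pi]$. Fact 3, applied to $f=N^*\ln(1/\sqrt\mu)$, gives

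$$\mathbb E[N^*\mid\Pi]\,\ln(1/\sqrt\mu)\le\mathrm{KL}\big(\mathrm{law}(X_i\mid\Pi)\,\|\,\mathrm{law}(X_i)\big)+s\ln2.$$

Average over the transcript, and use $q\mu^2+s\sqrt\mu\lesssim s/\ln(1/\mu)$. ∎

### 5.4 Proof of Theorem 1

Let $r=\min\{s/k,m\}$. Since $(s/k)m=\varepsilon^{-2}$, we have $r\le1/\varepsilon$.

Suppose first that $r\ge1$. Choose $\Lambda=4$ and

$$J=\max\Big\{1,\Big\lfloor\tfrac12\log\min\{r,n/k\}\Big\rfloor\Big\}=\Theta(L).$$

This choice is admissible for $\varepsilon\le1/400$. Every depth has $2^j\le\sqrt r$, so $\mu_j\ge\sqrt r$ and $w_j\lesssim\sqrt r/m\le m^{-1/2}$. Lemma 8 gives, for an absolute $c>0$,

$$1\lesssim\frac{\mathsf C}{mkL}+\frac Sm\,e^{-c\sqrt r}.\tag{10}$$

**Part 2.** If $r\ge\log^3k$, then $kLe^{-c\sqrt r}\lesssim1$. Substituting $S\le\mathsf C$ in (10) gives $\mathsf C\gtrsim mkL\gtrsim W$.

**Part 1.** We choose constants $r_0$, $\mu_*$, $\Lambda$ and $m_0\ge r_0$, in this order, depending only on $C_0$. If $m\le m_0$, then $W=O(k)=O(D)$ and the packing bound suffices. Otherwise there are at most $2C_0m$ players, and there are three cases.

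*Case $r\ge r_0$.* For large $r_0$, the last term of (10) can be absorbed into the left side. Thus $\mathsf C\gtrsim mkL\gtrsim W$.

In the other two cases $r<r_0$, so $L=O(1)$. Take $J=1$ and $\mu=s/q$.

*Case $\mu<\mu_*$.* Lemmas 6 and 9, together with (2), give

$$k\ln(1/\mu)\lesssim C_0k+\varepsilon^2\mathsf C.$$

For small $\mu_*$, this yields $\mathsf C\gtrsim(k/\varepsilon^2)\ln(1/\mu)=\Omega(W)$.

*Case $\mu\ge\mu_*$.* The last term in Lemma 8 is at most a constant times

$$C_0\big(e^{-\Lambda\mu_*/2}+me^{-cm/\Lambda}\big).$$

Choose $\Lambda$, and then $m_0$, large enough to absorb it. We obtain $\mathsf C\gtrsim mk/\Lambda=\Omega(W)$. ∎

## 6 Conclusion and Open Problems

For $k\ge5$ and small $\varepsilon$, sample-optimal learning of $k$-histograms in $\ell_1$ takes $\Theta(D+W)$ bits on a blackboard. At intermediate sample sizes per player, the players pay separately for each of $\Theta(L)$ scales at which a piece could hide. Three questions remain.

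1. Can $O(D+W)$ bits be achieved in polynomial time? Our mixture code and our final minimization both range over an exponentially large net.
2. Does the same bound hold for agnostic learning with no promise on the misspecification, and with what approximation factor?
3. What is the corresponding factor for piecewise polynomial distributions?
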